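\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\epsilon}
\newcommand{\regret}{\mathrm{BayesRegret}}
\newcommand{\TS}{\pi^{\mathrm{TS}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Partitions versus Packings in the Regret of Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong and Van Roy \cite{dvr} bound the Bayesian regret of Thompson sampling through a partition of the parameter space into cells of small distortion. Since distortion is not a metric, such a partition may need many cells even when every packing is small. We ask what rate is guaranteed by the packing number $\omega$ alone. A simple modification of Thompson sampling has regret at most $\sqrt{2\omega T}$, but we show that the algorithm itself does not attain a square-root rate. Its worst-case regret is $\Theta(T^{2/3})$, $\Theta(T^{3/4})$ and $\Theta(T^{4/5})$ for $\omega=2,3,4$. For every $\omega\ge2$ it lies between $T^{1-2/(\omega+4)}$ and $T^{1-1/(\omega+1)}$, up to universal constants, so the time needed to learn is exponential in $\omega$. The lower bounds convert edge colorings from Ramsey theory into decision problems.
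\end{abstract}

\section{Introduction}

Thompson sampling \cite{thompson} acts in each period as though a draw from the posterior were the truth. Russo and Van Roy \cite{rvr16} bounded its Bayesian regret in terms of the entropy of the optimal action, and Dong and Van Roy \cite{dvr} removed the resulting dependence on the number of actions. The latter work measures the {\it distortion} between two parameters by the reward lost in optimizing for one when the other is true. If the parameter space can be partitioned into $K$ cells within which distortion is at most $\e$, then regret over $T$ periods is at most $\sqrt{\overline\Gamma T\log K}+\e T$, where $\overline\Gamma$ is the information ratio of a compressed version of the algorithm. The method has since been carried to continuous spaces \cite{gouv25}, logistic bandits \cite{dmvr,gouv24} and reinforcement learning \cite{hao}.

In a metric space, partitions and packings are interchangeable up to a factor of two in scale. Distortion obeys no triangle inequality, and the two notions differ as the chromatic number of a graph differs from its clique number. A small packing number is already enough to make a problem easy. If no more than $\omega$ parameters are pairwise separated by distortion above $\e$, then $\omega$ actions suffice and regret $\sqrt{2\omega T}+\e T$ is achievable. One might therefore expect that the partition is an artifact of the analysis, and that Thompson sampling has a square-root rate whenever $\omega$ is bounded.

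In this paper, we show that this is false and quantify what happens instead. Regret is always at most
\[
\e T+6\,T^{\omega/(\omega+1)},
\]
whatever the prior and the number of actions. For $\omega=2,3,4$ this bound is sharp up to the constant $6$. In fact, when the partition number is also constrained to be at most $K$, the worst-case regret in excess of $\e T$ is of exact order $\min\{\sqrt{KT},T^{\omega/(\omega+1)}\}$. Thus a problem in which two actions suffice can be as hard for Thompson sampling as a bandit with $T^{1/3}$ arms. For general $\omega$ we prove a lower bound of order $T^{1-2/(\omega+4)}$. Bringing average regret down to $\e+\delta$ therefore takes $(1/\delta)^{\Theta(\omega)}$ periods in the worst case, although $2\omega/\delta^2$ periods are enough for another policy.

The closest earlier use of a clique number is the fragility dimension of Dong, Ma and Van Roy \cite{dmvr}. It controls the information ratio of the logistic bandit, while the entropy term is still controlled by a partition of a Euclidean ball. Bounds based on the eluder dimension \cite{rvr14} also require a covering number. Hanneke and Wang \cite{hw} characterize the classes that some algorithm can learn, which is a different question from how fast Thompson sampling learns. The familiar examples in which Thompson sampling is far from optimal \cite{ids} have large packings and rely on informative actions that are never optimal. In our examples every action is optimal for some parameter, and the information ratio is at most $9/2$ under every prior.

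Two questions remain. First, we do not determine the exact exponent for $\omega\ge5$. We show that lowering the exponent of our upper bound would improve a bound of Erd\H{o}s and Gy\'arf\'as \cite{eg} on generalized Ramsey numbers. Second, our examples use the general outcomes allowed in \cite{rvr16,dvr}: the agent sees a binary reward and a message of $O(\log T)$ bits. The message can be folded into a bounded real reward, but our lower bounds do not cover purely binary feedback.

\section{Problem Formulation}

We work in the model of \cite{dvr}. A {\it problem} has a finite action set $\mathcal A$, a finite parameter set $\Theta$, and a prior from which the true parameter $\theta^*$ is drawn. In period $t$ the agent chooses $A_t\in\mathcal A$ and observes an outcome $Y_t=g(A_t,\theta^*,W_t)$. The function $g$ is known, and the noise variables $W_t$ are iid and independent of everything else. A known function $R$ maps outcomes to rewards in $[0,1]$.

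Write $\mu(a,\theta)$ for the mean reward of action $a$ under parameter $\theta$. The problem also specifies a maximizer $\alpha(\theta)$ of $\mu(\cdot,\theta)$ for each $\theta$. The Bayesian regret of a policy $\pi$ is
\[
\regret(T;\pi)=\E\sum_{t=1}^T\big[\mu(\alpha(\theta^*),\theta^*)-R(Y_t)\big].
\]
Thompson sampling, denoted $\TS$, draws $\theta_t$ from the current posterior and plays $\alpha(\theta_t)$. The history consists of past draws and outcomes, and $\E_{t-1}$ denotes expectation given the first $t-1$ periods. In terms of the distortion
\[
d(\theta,\theta')=\mu(\alpha(\theta'),\theta')-\mu(\alpha(\theta),\theta')\in[0,1],
\]
we have $\regret(T;\TS)=\sum_{t\le T}\E\, d(\theta_t,\theta^*)$. We write $[n]=\{1,\dots,n\}$.

\section{Partitions and Packings}

Fix $\e\ge0$, and call two parameters {\it adjacent} if $d(\theta,\theta')>\e$ or $d(\theta',\theta)>\e$. The partitions used in \cite{dvr} are those in which no cell contains an adjacent pair. The {\it partition number} $K(\e)$ is the least number of cells in such a partition. A {\it packing} is a set of pairwise adjacent parameters, and the {\it packing number} $\omega(\e)$ is the largest size of a packing. Clearly $\omega(\e)\le K(\e)$. Each of the two numbers yields a square-root rate, though for different policies.

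\begin{proposition}\label{prop:base}
For every problem, $\e\ge0$ and $T\ge1$:
\begin{enumerate}[label=(\roman*)]
\item $\regret(T;\TS)\le\e T+\sqrt{2K(\e)T}$;
\item there is a policy $\pi$ with $\regret(T;\pi)\le\e T+\sqrt{2\omega(\e)T}$.
\end{enumerate}
\end{proposition}

Part (i) combines the partition argument of \cite{dvr} with the square-root potential of Lattimore and Szepesv\'ari \cite{ls}. The policy in (ii) is Thompson sampling restricted to the optimal actions of a maximal packing. Triangle-free graphs can have arbitrarily large chromatic number, so (i) gives no guarantee in terms of $\omega(\e)$, even when $\omega(\e)=2$. The next section provides one.

\section{A Packing Analysis of Thompson Sampling}

The argument has three parts:
\begin{enumerate}[label=\roman*]
\item For any partition, the regret in a period is at most the average distortion within cells, plus a term that is paid for by the decrease of a potential.
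\item A cell with large average distortion contains a parameter whose action performs badly on a sizeable part of the cell. We split that part off. Such splits can be nested at most $\omega-1$ times.
\item With suitable weights on the cells, splitting does not increase the potential, so we can keep refining the partition as the posterior moves.
\end{enumerate}
The last part is needed because an average distortion that is small under the prior need not stay small under the posterior. We begin with a single period.

\begin{proposition}\label{prop:step}
Fix a partition of $\Theta$ and let $F(p)=\sum_C\sqrt{p(C)}$, where $C$ ranges over its cells. Let $\theta$ and $\theta^*$ be independent with law $p$, and let $p^+$ be the posterior of $\theta^*$ given $\theta$ and the outcome of $\alpha(\theta)$. Then
\[
\E\,d(\theta,\theta^*)\le\sum_{C:\,p(C)>0}p(C)\,\E\big[d(\theta,\theta^*)\,\big|\,\theta,\theta^*\in C\big]+\sqrt{2F(p)\big(F(p)-\E F(p^+)\big)}.
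\]
\end{proposition}

\begin{theorem}\label{thm:upper}
For every problem, $\e\ge0$ and $T\ge1$, if $\omega(\e)\le\omega$ then
\[
\regret(T;\TS)\le\e T+6\,T^{\omega/(\omega+1)}.
\]
\end{theorem}

\noindent{\bf Proof.} Fix $\lambda\ge1$ and set $\delta=4/\lambda^2$. Let $p_t$ be the posterior at the start of period $t$, and let $N(v)=\{\theta:d(v,\theta)>\e\}$. Note that $v\notin N(v)$.

We maintain a partition into nonempty cells. Each cell $C$ carries a list $v_1,\dots,v_{h(C)}$ such that $v_j\in N(v_i)$ for $i<j$ and $C\subseteq N(v_i)$ for all $i$. The list and any one element of $C$ form a packing, so $h(C)\le\omega-1$. Initially there is one cell, with an empty list.

At the start of period $t$ we repeat the following step for as long as possible, breaking ties by a fixed rule. Find a cell $C$ and $v\in C$ with
\[
p_t(C\cap N(v))\ge\delta\,p_t(C)>0.
\]
Replace $C$ by $C\setminus N(v)$, which keeps the list of $C$, and $C\cap N(v)$, whose list has $v$ appended. Both sets are nonempty, so the procedure terminates. At that point the average distortion within every cell of positive mass is at most $\e+\delta$.

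Consider the potential
\[
\sum_C\lambda^{\omega-1-h(C)}\sqrt{p_t(C)}.
\]
If a split removes a fraction $x\ge\delta$ of the mass of a cell, then $\lambda\sqrt x\ge2$, and hence
\[
\lambda\sqrt{1-x}+\sqrt x\le\lambda-\lambda x/2+\sqrt x\le\lambda.
\]
Thus splits do not increase the potential. Let $\Phi_t$ be its value after the splits of period $t$, and let $F_t$ be the function of Proposition \ref{prop:step} for the partition at that moment. Both are determined by the first $t-1$ periods. Every weight is at least one, and $\E_{t-1}\sqrt{p_{t+1}(C)}\le\sqrt{p_t(C)}$ by Jensen's inequality. Therefore
\begin{equation}\label{eq:pot}
F_t(p_t)\le\Phi_t,\qquad 0\le F_t(p_t)-\E_{t-1}F_t(p_{t+1})\le\Phi_t-\E_{t-1}\Phi_{t+1}.
\end{equation}
It follows that
\begin{align*}
\regret(T;\TS)-(\e+\delta)T
&\overset{(a)}{\le}\sum_{t=1}^T\E\sqrt{2\Phi_t(\Phi_t-\E_{t-1}\Phi_{t+1})}\\
&\overset{(b)}{\le}\sqrt{2\sum_{t=1}^T\E\Phi_t\cdot\sum_{t=1}^T\E[\Phi_t-\Phi_{t+1}]}\\
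&\overset{(c)}{\le}\sqrt{2T}\,\lambda^{\omega-1}.
\end{align*}
Here (a) uses Proposition \ref{prop:step} and \eqref{eq:pot}, (b) is the Cauchy--Schwarz inequality, and (c) holds because $0\le\E\Phi_t\le\Phi_1\le\lambda^{\omega-1}$. With $\lambda^2=T^{1/(\omega+1)}$, regret is at most $\e T+(4+\sqrt2)T^{\omega/(\omega+1)}$. \qed

\medskip
\noindent{\bf Remark.} Passing repeatedly to a neighborhood is the device of Erd\H{o}s and Szekeres \cite{es}. In effect, the proof treats the problem as a bandit with about $\delta^{-(\omega-1)}$ arms, although $\omega$ arms would do. This looks wasteful, but we will see that Thompson sampling can be made to search through all of them.

\section{Problems on Which Thompson Sampling Is Slow}

To obtain a lower bound we hide a bandit with $n$ arms and gap of order $\rho$ inside a problem with small packing number. In the usual such bandit, each wrong arm loses $\rho$ with certainty, and the $n$ parameters form a packing. In ours, a wrong arm loses a constant with probability of order $\rho$, and fresh hidden coordinates decide in each period which pairs incur the loss. The following object supplies these pairs.

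\subsection{From Designs to Decision Problems}\label{sec:construction}

\begin{definition}
Let $(E_J)_{J\in\J}$ be a finite family, possibly with repetitions, of sets of ordered pairs of distinct elements of $[n]$. A subset of $[n]$ is \emph{decomposable} if it is a singleton, or if it is a disjoint union of decomposable sets $A$ and $B$ with $A\times B\subseteq E_J$ for some $J$. The family is an \emph{$(n,\rho,\omega)$-design} if every ordered pair of distinct elements lies in exactly a fraction $\rho>0$ of the sets $E_J$, and no decomposable set has more than $\omega$ elements.
\end{definition}

Fix a design with $0\notin\J$, a horizon $T$ and $\e\in[0,1/2]$. Let $M=\lceil32T/\rho\rceil$.

\paragraph{Parameters and actions.} A parameter $v$ consists of a {\it type} $x(v)\in[n]$, {\it labels} $j_1(v),\dots,j_T(v)\in\{0\}\cup\J$ and {\it keys} $k_1(v),\dots,k_T(v)\in[M]$. Under the prior all coordinates are independent, and the type and keys are uniform. Each label is $0$ with probability $1/2$ and is otherwise uniform on $\J$. Two labels are {\it compatible} if they are equal or one of them is $0$. The action set is $\Theta$ itself, and $\alpha(v)=v$.

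\paragraph{Outcomes.} Suppose action $u$ is played and $v$ is true. If $u$ and $v$ have the same keys, the outcome is $(0,r)$, where the reward $r$ is Bernoulli with mean $1/2+\e\ind\{u=v\}$.

Otherwise let $t=t(u,v)$ be the first index at which the keys differ. The outcome is
\[
(t,\ k_t(v),\ J,\ r),
\]
where $r\in\{0,1\}$ is the reward. If $j_t(v)\ne0$, then $J=j_t(v)$. If $j_t(v)=0$, then $J$ is a {\it decoy}, drawn uniformly from $\J$ using the exogenous noise.

Say that $u$ {\it probes} $v$ if $x(u)\ne x(v)$, $j_t(u)=0$, and $j_s(u)$ is compatible with $j_s(v)$ for all $s<t$. If $u$ does not probe $v$, then $r$ is a fair coin, independent of $J$. If it does, put $\chi=\ind\{(x(u),x(v))\in E_J\}$ and let
\begin{equation}\label{eq:reward}
\Prob(r=1\mid J)=
\begin{cases}
(1-\chi)/2,& j_t(v)\ne0,\\
(1+\chi-\rho)/2,& j_t(v)=0.
\end{cases}
\end{equation}

\paragraph{Distortion.} Say that $u$ {\it fails on} $v$ if $u$ probes $v$, $j_t(v)\ne0$ and $(x(u),x(v))\in E_{j_t(v)}$. For a decoy, $\chi$ has mean $\rho$. So for $u\ne v$ the mean reward is $0$ if $u$ fails on $v$, and $1/2$ otherwise. Hence $\alpha(v)$ is optimal for $v$, uniquely so when $\e>0$, and
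\begin{equation}\label{eq:dist}
d(u,v)=\e\,\ind\{u\ne v\}+\tfrac12\ind\{u\text{ fails on }v\}.
\end{equation}

The keys act as a clock, so that period $t$ uses the $t$-th labels. The compatibility requirement limits the size of packings.

\begin{proposition}\label{prop:packing}
The problem built from an $(n,\rho,\omega)$-design has $K(\e)\le n$ and $\omega(\e)\le\omega$.
\end{proposition}

Two independent label sequences would soon become incompatible, after which there could be no failures. Announcing $J$ prevents this, because it confines the label to $\{0,J\}$ throughout the posterior. The danger is that the pair $(J,r)$ reveals the type through $\chi$. This is where the decoy matters. The two cases of \eqref{eq:reward} are equally likely given $J$, and their average $1/2-\rho/4$ does not involve $\chi$. The agent learns about the type only as it would in a bandit with $n$ arms and gap $\rho/4$.

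\begin{proposition}\label{prop:regret}
If $n\ge4$ and $T\le n/(2\rho^2)$, then in the problem built from an $(n,\rho,\omega)$-design,
\[
\regret(T;\TS)\ge\e T+\rho T/32.
\]
\end{proposition}

\noindent{\bf Remark.} The outcome can be replaced by a reward alone. Assign to each of the finitely many outcomes a distinct number $z\in(0,1/4)$, and report $1/4+r/2\pm z$ with a fair random sign. Posteriors are unchanged and all distortions are halved.

\subsection{Packing Numbers Two, Three and Four}

To match Theorem \ref{thm:upper} we need designs with $n$ of order $\rho^{-(\omega-1)}$. For small $\omega$, orthogonality over a finite field provides them.

\begin{proposition}\label{prop:geometry}
For $\omega\in\{2,3,4\}$ and every odd prime $q$, there is an $(n,\rho,\omega)$-design with
\[
n=\frac{q^\omega-1}{q-1},\qquad\frac1{11q}\le\rho\le\frac1q.
\]
\end{proposition}

Propositions \ref{prop:packing}, \ref{prop:regret} and \ref{prop:geometry} lead to the following result.

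\begin{theorem}\label{thm:small}
Let $c=1/4400$. For all $\omega\in\{2,3,4\}$, integers $K\ge4$ and $T\ge1$, and $\e\in[0,1/2]$, there is a problem with $\omega(\e)\le\omega$, $K(\e)\le K$ and
\[
\regret(T;\TS)\ge\e T+c\min\big\{\sqrt{KT},\ T^{\omega/(\omega+1)}\big\}.
\]
\end{theorem}

Proposition \ref{prop:base}(i) and Theorem \ref{thm:upper} match this bound for all $K$ and $T$, with no logarithmic gap. In particular, the dependence on the partition number cannot be improved for $K\le T^{1/3}$, even among problems in which no three parameters are pairwise adjacent.

\subsection{Larger Packing Numbers}

A coloring of the edges of the complete graph on $[n]$ with $q$ colors gives a family with $\rho=1/q$: let $E_J$ contain both orientations of the edges of color $J$. Decomposable sets are then essentially the ``leftover structures'' of Cameron and Heath \cite{ch23}. The local lemma argument of Erd\H{o}s and Gy\'arf\'as \cite{eg} excludes large ones, and we carry it out with constants that are uniform in $\omega$.

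\begin{proposition}\label{prop:random}
For all integers $\omega\ge2$ and $q\ge136$, there is a $(\lfloor q^{\omega/2}/34\rfloor,1/q,\omega)$-design.
\end{proposition}

\begin{theorem}\label{thm:large}
Let $c=1/4400$. For all integers $\omega\ge2$, $K\ge4$ and $T\ge1$, and $\e\in[0,1/2]$, there is a problem with $\omega(\e)\le\omega$, $K(\e)\le K$ and
\[
\regret(T;\TS)\ge\e T+c\min\big\{\sqrt{KT},\ T^{(\omega+2)/(\omega+4)}\big\}.
\]
\end{theorem}

Thus average regret is at most $\e+\delta$ on every problem once $T\ge(6/\delta)^{\omega+1}$, while for each $T<(c/\delta)^{(\omega+4)/2}$ it exceeds $\e+\delta$ on some problem. A packing number of order $\log T$ already permits linear regret.

\medskip
\noindent{\bf Remark.} Let $f(n,p,p)$ be the least number of colors in an edge coloring of the complete graph on $[n]$ in which every $p$ vertices span at least $p$ colors. A decomposable set of size $p$ spans at most $p-1$ colors, and nonempty subsets of decomposable sets are decomposable. Such a coloring is therefore a design with $\omega=p-1$. By Propositions \ref{prop:packing} and \ref{prop:regret}, a regret bound $O(T^\gamma)$ for packing number $\omega$ at $\e=0$, with $\gamma>1/2$, implies
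\[
f(n,\omega+1,\omega+1)=\Omega\big(n^{(1-\gamma)/(2\gamma-1)}\big).
\]
Theorem \ref{thm:upper} gives exactly the exponent $1/(p-2)$ of the lower bound in \cite{eg}, and any smaller $\gamma$ would improve it. Conversely, if that exponent is correct for $p=\omega+1$, then so is the exponent in Theorem \ref{thm:upper}. It is known to be correct for $p\le5$ \cite{eg,mubayi,ch18}. The colorings of \cite{mubayi,ch18} also use finite fields, and would give the rates $T^{3/4-o(1)}$ and $T^{4/5-o(1)}$ in place of those from Proposition \ref{prop:geometry}. To our knowledge the case $p\ge6$ is open.

\subsection{The Information Ratio}

The ordinary information ratio does not detect the difficulty of these problems.

\begin{proposition}\label{prop:ratio}
Consider a problem from Section \ref{sec:construction} with $\e=0$. Let $\theta$ and $\theta^*$ be independent with any common law, and let $Y$ be the outcome of $\alpha(\theta)$. Then
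\[
\big(\E\,d(\theta,\theta^*)\big)^2\le\tfrac92\,I\big(\theta^*;(\theta,Y)\big).
\]
\end{proposition}

Take $\omega=2$, $\e=0$ and $K=\lceil4T^{1/3}\rceil$ in Theorem \ref{thm:small}. The resulting problem has a partition with zero distortion and entropy $O(\log T)$, an information ratio of at most $9/2$ under every prior, and regret of order $T^{2/3}$. Hence Theorem 1 of \cite{dvr} becomes false if its compressed information ratio is replaced by the ordinary one. The need to distinguish the two ratios was noted for logistic bandits in \cite{gouv24}.

\section{Conclusion}

The partition in the rate-distortion analysis of Thompson sampling cannot be traded for a packing without losing the square-root rate. With packing number $\omega$, the worst-case exponent is $\omega/(\omega+1)$ for $\omega=2,3,4$ and $1-\Theta(1/\omega)$ in general. The loss is caused by redundant actions, since restricting the algorithm to a maximal packing removes it. It remains to find the exact exponent for $\omega\ge5$, and to decide whether the same slowdown occurs when the agent observes nothing but a Bernoulli reward.

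\appendix

\section{Proof of Propositions \ref{prop:base} and \ref{prop:step}}

We start with Proposition \ref{prop:step}. Let $C(\theta)$ be the cell containing $\theta$. For an action $a$, let $P_a$ be the law of its outcome when $\theta^*\sim p$, and let $P_{a,C}$ be that law given $\theta^*\in C$. Denote the corresponding mean rewards by $\bar\mu(a)$ and $\mu_C(a)$, and put
\[
\Delta(\theta)=\mu_{C(\theta)}(\alpha(\theta))-\bar\mu(\alpha(\theta)).
\]
The sum over cells in the proposition equals $\E\mu(\alpha(\theta^*),\theta^*)-\E\mu_{C(\theta)}(\alpha(\theta))$. Hence $\E\,d(\theta,\theta^*)$ equals that sum plus $\E\Delta(\theta)$.

Let $\beta_{a,C}=\int\sqrt{dP_{a,C}\,dP_a}\le1$. By Bayes' rule,
\[
\E\big[\sqrt{p^+(C)}\,\big|\,\theta\big]=\sqrt{p(C)}\,\beta_{\alpha(\theta),C}.
\]
The squared total variation distance between $P_{a,C}$ and $P_a$ is at most $2(1-\beta_{a,C})$. Since rewards lie in $[0,1]$, we get $\Delta(\theta)^2\le2(1-\beta_{\alpha(\theta),C(\theta)})$. Keeping only the term $C=C(\theta)$ gives
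\[
F(p)-\E F(p^+)\ge\tfrac12\E\big[p(C(\theta))^{1/2}\Delta(\theta)^2\big].
\]
Finally, $\E[p(C(\theta))^{-1/2}]=F(p)$, so the Cauchy--Schwarz inequality yields
\[
\big(\E\Delta(\theta)\big)^2\le2F(p)\big(F(p)-\E F(p^+)\big).
\]

For Proposition \ref{prop:base}(i), fix a partition into $K=K(\e)$ cells containing no adjacent pair, and let $p_t$ be the posterior at the start of period $t$. Then $0\le F\le\sqrt K$. By Proposition \ref{prop:step} and the Cauchy--Schwarz inequality,
\[
\regret(T;\TS)\le\e T+\sqrt{2T\sqrt K\sum_{t=1}^T\E[F(p_t)-F(p_{t+1})]}\le\e T+\sqrt{2KT}.
\]

For (ii), let $S$ be a maximal packing. Every $\theta$ has some $v\in S$ with $d(v,\theta)\le\e$. Restricting the action set to $\{\alpha(v):v\in S\}$ therefore lowers the optimal mean reward by at most $\e$. In the restricted problem, grouping parameters by their optimal action gives at most $\omega(\e)$ cells with zero distortion. Now apply (i) to that problem. \qed

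\section{Proof of Proposition \ref{prop:packing}}

By \eqref{eq:dist}, two parameters are adjacent exactly when one fails on the other. Adjacent parameters have different types, so $K(\e)\le n$ and $x$ is injective on every packing. It suffices to show that $x(S)$ is decomposable for each nonempty packing $S$. We use induction on $|S|$, the case $|S|=1$ being immediate.

Let $|S|\ge2$. Adjacent parameters have different key sequences, so there is a first index $t$ at which $k_t$ is not constant on $S$. Divide $S$ into classes according to $k_t$. If $u$ and $v$ lie in different classes, then $t(u,v)=t$, and adjacency forces exactly one of $j_t(u),j_t(v)$ to be $0$. This cannot hold for all three pairs among three parameters, so there are exactly two classes. It also follows that $j_t$ vanishes on all of one class, say $A$, and nowhere on the other, $B$. Consequently each $u\in A$ fails on each $v\in B$.

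Distinct $v,v'\in B$ are adjacent and have $t(v,v')>t$, so their $t$-th labels are compatible. Being nonzero, these labels are equal. Thus $j_t$ takes a single value $J$ on $B$, and $x(A)\times x(B)\subseteq E_J$. The sets $x(A)$ and $x(B)$ are disjoint, and are decomposable by induction. Hence $x(S)$ is decomposable. \qed

\section{Proof of Proposition \ref{prop:regret}}

We first describe the bandit hidden in the problem. For $x,x'\in[n]$ and $b\in\{0,1\}$, let $\ell(\cdot\mid x,x',b)$ be the Bernoulli law with mean
\[
\frac12-\frac\rho4\,b\,\ind\{x\ne x'\}.
\]
In the {\it reduced process}, $X$ is uniform on $[n]$. In period $t$, a fair bit $b_t$ and an index $x_t\sim\nu_{t-1}$ are drawn independently, and then $r_t\sim\ell(\cdot\mid X,x_t,b_t)$. Here
\[
\nu_t(x)\propto\prod_{s\le t}\ell(r_s\mid x,x_s,b_s).
\]

For Thompson sampling on the constructed problem, use the same symbols for
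\[
X=x(\theta^*),\qquad x_t=x(\theta_t),\qquad b_t=\ind\{j_t(\theta_t)=0\},
\]
and for the reward $r_t$. Let $\mathcal E_t$ be the event that, for every $s\le t$, the first component of the outcome in period $s$ equals $s$. On this event write the outcome of period $s$ as $(s,\kappa_s,J_s,r_s)$.

\begin{lemma}\label{lem:posterior}
For $0\le t\le T$, on $\mathcal E_t$ the posterior after $t$ periods has the following properties:
\begin{enumerate}[label=(\roman*)]
\item every $v$ in its support has $k_s(v)=\kappa_s$ and $j_s(v)\in\{0,J_s\}$ for $s\le t$;
\item the labels and keys with index above $t$ have their prior law and are independent of the other coordinates;
\item the type has law $\nu_t$.
\end{enumerate}
Moreover, $\Prob(\mathcal E_t)=(1-1/M)^t$, and given $\mathcal E_t$ the variables $X$ and $(x_s,b_s,r_s)_{s\le t}$ are distributed as in the reduced process.
\end{lemma}

\noindent{\bf Proof.} The case $t=0$ is clear. Suppose the lemma holds for $t-1$, and fix a history in $\mathcal E_{t-1}$. Let $u$ and $v$ lie in the support of the posterior. By (i), their first $t-1$ keys agree and their first $t-1$ labels are compatible. The outcome of $u$ under $v$ therefore has first component $t$ exactly when $k_t(u)\ne k_t(v)$. In that case $u$ probes $v$ exactly when $x(u)\ne x(v)$ and $j_t(u)=0$.

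Hence, given $\theta_t=u$, the likelihood under $v$ of an outcome $(t,\kappa,J,r)$ with $\kappa\ne k_t(u)$ has the form
\[
\ind\{k_t(v)=\kappa\}\cdot\Lambda\big(J,r\mid x(v),j_t(v),x_t,b_t\big),
\]
where $\Lambda$ vanishes unless $j_t(v)\in\{0,J\}$. This expression involves no label or key with index above $t$, which proves (i) and (ii) for $t$.

Before the update, $j_t(v)$ has its prior law and is independent of the other coordinates. For a given $J$, the events ``$j_t(v)=J$'' and ``$j_t(v)=0$ and the decoy is $J$'' each have probability $1/(2|\J|)$. The two expressions in \eqref{eq:reward} average to $1/2-\rho/4$, and the reward is fair when there is no probe. Averaging over the label therefore gives
\begin{equation}\label{eq:cancel}
\sum_j\Prob(j_t=j)\,\Lambda(J,r\mid x,j,x_t,b_t)=\frac{\ell(r\mid x,x_t,b_t)}{|\J|}.
\end{equation}
Averaging over the key contributes the constant $1/M$. This proves (iii).

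Given the history, $\theta_t$ and $\theta^*$ are independent draws from the posterior. By (ii) for $t-1$, the event $k_t(\theta_t)\ne k_t(\theta^*)$ has probability $1-1/M$ and is independent of their other coordinates. Given this event, the history and $X$, the variables $x_t$ and $b_t$ are independent, with $x_t\sim\nu_{t-1}$ and $b_t$ fair. By \eqref{eq:cancel}, $r_t$ then has law $\ell(\cdot\mid X,x_t,b_t)$. These are the transition probabilities of the reduced process. \qed

\medskip
The next lemma is the standard change of measure for bandits \cite{auer}.

\begin{lemma}\label{lem:needle}
If $n\ge4$ and $t\le T\le n/(2\rho^2)$, then $\Prob(x_t=X)\le1/2$ in the reduced process.
\end{lemma}

\noindent{\bf Proof.} Let $Q_x$ be the law of $(x_s,b_s,r_s)_{s\le T}$ given $X=x$. Let $Q_0$ be the law obtained with the same rule for drawing $x_s$ and $b_s$, but with $r_s$ having mean $1/2-\rho b_s/4$. The reward laws under $Q_0$ and $Q_x$ differ only when $x_s=x$ and $b_s=1$, and their relative entropy is then at most $(\rho/4)^2/(1/4)=\rho^2/4$. By the chain rule,
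\[
\sum_{x\in[n]}D_{\rm KL}(Q_0\|Q_x)\le\rho^2T/4.
\]
Pinsker's and Jensen's inequalities give
\[
\Prob(x_t=X)=\frac1n\sum_xQ_x(x_t=x)\le\frac1n+\sqrt{\frac{\rho^2T}{8n}}\le\frac12.
\]
This proves the lemma. \qed

\medskip
On $\mathcal E_t$ we have $\theta_t\ne\theta^*$. Also, $\theta_t$ fails on $\theta^*$ exactly when $x_t\ne X$, $b_t=1$, $j_t(\theta^*)\ne0$ and $(x_t,X)\in E_{j_t(\theta^*)}$. Given $\mathcal E_t$, $x_t$ and $X$, the $t$-th labels of $\theta_t$ and $\theta^*$ are independent and have their prior law. By Lemmas \ref{lem:posterior} and \ref{lem:needle}, the probability of failure given $\mathcal E_t$ is therefore
\[
\frac12\cdot\frac\rho2\cdot\Prob(x_t\ne X\mid\mathcal E_t)\ge\frac\rho8.
\]
Distortion is nonnegative and $\Prob(\mathcal E_t)\ge1-T/M\ge1-\rho/32$. Thus \eqref{eq:dist} gives
\[
\E\,d(\theta_t,\theta^*)\ge\Big(1-\frac\rho{32}\Big)\Big(\e+\frac\rho{16}\Big)\ge\e+\frac\rho{32},
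\]
where we used $\e+\rho/16\le1$. Summing over $t$ completes the proof. \qed

\section{Proof of Proposition \ref{prop:geometry}}

Equip $V=\mathbb F_q^\omega$ with the standard dot product, and identify $[n]$ with its {\it points}, that is, its one-dimensional subspaces. Call a subspace {\it anisotropic} if it contains no $w\ne0$ with $w\cdot w=0$. Let
\[
E=\big\{(x,x'):\ x\perp x'\text{ and }\{x,x'\}^\perp\text{ is anisotropic}\big\}.
\]
No pair $(x,x)$ lies in $E$, since $x\perp x$ would put an isotropic vector in $x^\perp$. Let $\J=\mathrm{GL}(V)$ and $E_J=\{(Jx,Jx'):(x,x')\in E\}$. The group acts transitively on ordered pairs of distinct points, so each such pair lies in a fraction $\rho=|E|/(n(n-1))$ of the sets $E_J$.

Suppose $A$ and $B$ are nonempty with $A\times B\subseteq E$, and let $w$ lie in both their spans. Then $w$ is orthogonal to $A$, to $B$, and hence to itself. Any one pair in $A\times B$ now shows that $w=0$. So the two spans meet trivially, and the same holds with $E_J$ in place of $E$. By induction, every decomposable set is linearly independent and has at most $\omega$ elements.

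It remains to estimate $\rho$. Each point is orthogonal to $(n-1)/q$ points, so $\rho\le1/q$. For the lower bound we use the following consequence of \cite[Theorems 6.26 and 6.27]{ln}. For odd $q$, a nondegenerate quadratic form in $m\in\{2,3,4\}$ variables takes each nonzero value at least $q^{m-1}-q^{m-2}\ge\frac23q^{m-1}$ times. It therefore takes nonzero square values on at least $q^{m-1}/3$ points, and nonsquare values on at least $q^{m-1}/3$ points.

In particular, at least $\frac23q^{\omega-1}$ points $x$ have $x\cdot x\ne0$. Fix one. The form is nondegenerate on $x^\perp$, and also on $\{x,x'\}^\perp$ whenever $x'\perp x$ and $x'\cdot x'\ne0$. We count the points $x'$ with $(x,x')\in E$.
\begin{itemize}
\item If $\omega=2$, the point $x'=x^\perp$ qualifies, since $\{x,x'\}^\perp=\{0\}$.
\item If $\omega=3$, each of the at least $2q/3$ points $x'\perp x$ with $x'\cdot x'\ne0$ qualifies, since a nondegenerate space of dimension one is anisotropic.
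\item If $\omega=4$, at least $q^2/3$ points $x'\perp x$ make $-(x\cdot x)(x'\cdot x')$ a nonsquare. The form on $\{x,x'\}^\perp$ then diagonalizes as $a w_1^2+bw_2^2$, where $ab$ equals $(x\cdot x)(x'\cdot x')$ up to squares because the form on $V$ has discriminant $1$. As $-ab$ is a nonsquare, this form is anisotropic.
\end{itemize}
In every case there are at least $q^{\omega-2}/3$ choices, so $|E|\ge\frac29q^{2\omega-3}$. Since $n\le\frac32q^{\omega-1}$, we obtain $\rho\ge8/(81q)\ge1/(11q)$. \qed

\section{Proof of Proposition \ref{prop:random}}

Let $n=\lfloor q^{\omega/2}/34\rfloor$, and color the edges of the complete graph on $[n]$ independently and uniformly with $q$ colors. By induction on the definition, nonempty subsets of decomposable sets are decomposable. It thus suffices to exclude decomposable sets of size exactly $\omega+1$.

A decomposition of such a set is described by a rooted binary tree with $\omega+1$ labeled leaves. There are $(2\omega-1)!!\le2^{\omega-1}\omega!$ of these trees. The $\omega$ internal nodes of a tree divide the $\binom{\omega+1}2$ edges into $\omega$ groups, each of which must be monochromatic. Hence a given set is decomposable with probability at most
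\[
P=2^{\omega-1}\omega!\,q^{-\omega(\omega-1)/2}.
\]
This event is mutually independent of the events for all sets that share no edge with the given one. The number of sets that do share an edge with it, itself included, is at most
\[
D=\binom{\omega+1}2\frac{n^{\omega-1}}{(\omega-1)!}.
\]
The Lov\'asz local lemma \cite[Corollary 5.1.2]{as} states that all the events can be avoided simultaneously if $ePD\le1$. This holds, since
\[
ePD\le e\,\omega\binom{\omega+1}2\,17^{-(\omega-1)},
\]
and the right-hand side equals $6e/17<1$ at $\omega=2$ and decreases in $\omega$. \qed

\section{Proof of Theorems \ref{thm:small} and \ref{thm:large}}

Let $\gamma=\omega/(\omega+1)$ for Theorem \ref{thm:small} and $\gamma=(\omega+2)/(\omega+4)$ for Theorem \ref{thm:large}. We first find an $(n_0,\rho_0,\omega)$-design with
\begin{equation}\label{eq:start}
n_0\ge4,\qquad T\le\frac{n_0}{2\rho_0^2},\qquad\rho_0\ge\frac{T^{\gamma-1}}{137}.
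\end{equation}
For Theorem \ref{thm:small}, Bertrand's postulate gives an odd prime $q$ with $(2T)^{1/(\omega+1)}\le q\le6T^{1/(\omega+1)}$. The design of Proposition \ref{prop:geometry} has $n_0\ge q+1$, $n_0/\rho_0^2\ge q^{\omega+1}\ge2T$ and $\rho_0\ge T^{\gamma-1}/66$.

For Theorem \ref{thm:large}, take $q=\lceil136\,T^{2/(\omega+4)}\rceil$ in Proposition \ref{prop:random}. Then $n_0\ge\max\{4,q^{\omega/2}/68\}$, so $n_0q^2/2\ge q^{(\omega+4)/2}/136\ge T$. Also $q\le137\,T^{1-\gamma}$.

Now restrict the design to $n=\min\{K,n_0\}$ elements. Let $m$ be the least positive integer with $\rho_0/m\le\sqrt{n/(2T)}$, and add $(m-1)|\J|$ empty sets to the family. Neither operation creates a decomposable set, so we obtain an $(n,\rho,\omega)$-design with $\rho=\rho_0/m$ and $T\le n/(2\rho^2)$.

If $m\ge2$, then $n=K$ by \eqref{eq:start}, and minimality of $m$ gives $\rho\ge\sqrt{K/(8T)}$. In all cases,
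\[
\frac{\rho T}{32}\ge\frac1{32}\min\Big\{\sqrt{\frac{KT}8},\ \frac{T^\gamma}{137}\Big\}\ge c\min\{\sqrt{KT},T^\gamma\}.
\]
Propositions \ref{prop:packing} and \ref{prop:regret} complete both proofs. \qed

\section{Proof of Proposition \ref{prop:ratio}}

Let $\varphi(u)$ be the probability that $u$ fails on $\theta^*$, and let $\sigma^2=\E[\varphi(\theta)(1-\varphi(\theta))]\le1/4$. By \eqref{eq:dist}, $\E\,d(\theta,\theta^*)=\E\varphi(\theta)/2$. By data processing and Pinsker's inequality,
\[
I\big(\theta^*;(\theta,Y)\big)\ge2\,\E\,\mathrm{Var}\big(\mu(\theta,\theta^*)\,\big|\,\theta\big)=\sigma^2/2.
\]
Let $U=\{u:\varphi(u)>1/2\}$ and $m=\Prob(\theta\in U)$. No parameter fails on itself, and no two parameters fail on each other. So with probability at least $m^2/2$, both $\theta$ and $\theta^*$ lie in $U$ and $\theta$ does not fail on $\theta^*$. This gives $\E[(1-\varphi(\theta))\ind\{\theta\in U\}]\ge m^2/2$, and hence $\sigma^2\ge m^2/4$.

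Outside $U$ we have $\varphi\le2\varphi(1-\varphi)$. Therefore $\E\varphi(\theta)\le m+2\sigma^2\le3\sigma$, and
\[
\big(\E\,d(\theta,\theta^*)\big)^2\le\tfrac94\sigma^2\le\tfrac92\,I\big(\theta^*;(\theta,Y)\big),
\]
as claimed. \qed

\end{document}
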